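# Gradient Flow and Norm Minimization Recover DNFs in Convex ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bronstein, Brutzkus and Globerson proved that a minimum-norm convex ReLU network fitting a read-once DNF has its neurons aligned with the terms of the formula. Their theorem concerns global minimizers, freezes the output bias, and uses the entire truth table. We remove each of these restrictions. First, in their setting, the KKT points are exactly the networks that recover the DNF. Second, with the output bias trained, gradient flow on the truth table converges from Gaussian initialization to such a network, at a width polynomial in the size of the table. Both results hold for every DNF in which each term has two variables of its own, and the terms may otherwise overlap arbitrarily. Third, for read-once DNFs, norm minimization recovers the formula exactly from a random sample whose size is linear in the dimension. This sample size is optimal up to a polynomial factor that depends only on the formula.

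## 1 INTRODUCTION

Many networks fit a given Boolean function, and most reveal nothing about its logical structure. Bronstein et al. [2022] observed that gradient methods select a very particular one. When a one-hidden-layer ReLU network with unit output weights is trained on a read-once DNF, its neurons cluster around the terms.

Their main theorem (Theorem 6.1 there) explains part of this behavior: every global solution of the associated minimum-norm problem is a *DNF-recovery solution*. Three gaps separate the theorem from the observation. Gradient flow (GF) is only known to approach KKT points, and only after it has fitted the data. The output bias is frozen at $-1$, whereas the link between GF and KKT points requires a homogeneous network, and hence a trained bias. Finally, the training set is the whole cube. The authors leave the trained bias, end-to-end convergence and sample complexity open, and they also ask about DNFs that are not read-once.

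We give results on all four questions. Call a DNF *anchored* if each term has two variables that occur in no other term. This class contains their read-once DNFs, and any DNF becomes anchored once two fresh variables are added to each term. In the table, $D$ is the dimension, $K$ the number of terms and $d$ their total size. Also $B=2^k/p$, where $k$ is the largest term size and $p$ is the fraction of negative inputs.

| Result | Recovery holds for | DNF | Output bias | Data | Width |
|---|---|---|---|---|---|
| Bronstein et al. | global minimizers | read-once | frozen | whole cube | any |
| Theorem 4.1 | all KKT points | anchored | frozen | whole cube | any |
| Theorem 5.1 | the limit of GF | anchored | trained | whole cube | $\mathrm{poly}(2^D)$ |
| Theorem 6.1 | global minimizers | anchored | trained | whole cube | $Kd^2$ |
| Theorem 6.2 | global minimizers | read-once | either | $\mathrm{poly}(B)\cdot D$ samples | $\mathrm{poly}(B)$ |

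## 2 RELATED WORK

The closest work is Bronstein et al. [2022], from which we take the model and the notion of recovery. We also borrow three devices: their special positive inputs, which our pure inputs generalize; their way of deleting a negative weight; and their description of the negative input that maximizes a neuron. Their result on KKT points excludes neurons that are active on a single input. For the whole cube and a frozen bias, Theorem 4.1 gives a full classification.

Lyu and Li [2020] connect GF on homogeneous networks to KKT points, and we use their theorem. Such points need not be even locally optimal [Vardi et al., 2022]. Chizat and Bach [2020] obtain global optimality for infinitely wide 2-homogeneous networks under convergence assumptions, which does not cover our model. Several analyses first show that GF fits the data and then describe its limit, for special linearly separable data [Phuong and Lampert, 2021, Lyu et al., 2021, Frei et al., 2023] or in one dimension [Safran et al., 2022]. We follow this plan. Within it we use the familiar ideas of favorably initialized neurons [e.g., Brutzkus and Globerson, 2019] and of tracking the distance to a reference point [e.g., Ji and Telgarsky, 2020].

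Duality has been used to identify max-margin features in algebraic tasks [Morwani et al., 2024] and to prove exact recovery of neurons in regression [Wang et al., 2022, Del Grande et al., 2026]. Our finite-sample proof is a dual certificate argument in this tradition.

Read-once DNFs are efficiently learnable under the uniform distribution by other algorithms [Mansour and Schain, 2001]. Barzilai [2026] learns disjunctions of conjunctions on known blocks under any distribution, using a block network and two-stage training. That result bounds the prediction error, whereas ours identify the weights.

## 3 PROBLEM FORMULATION

**DNFs:** Let $\mathcal X=\{\pm1\}^D$. For $u=(w,b)\in\mathbb R^{D+1}$ write $u(x)=w\cdot x+b=\langle u,\tilde x\rangle$, where $\tilde x=(x,1)$. A DNF has terms $t_1,\dots,t_K\in\{0,\pm1\}^D$, with supports $A_n$ of sizes $k_n$. Put
$$\tau_n=(t_n,\,2-k_n),\qquad \rho_n=\|\tau_n\|=\sqrt{k_n^2-3k_n+4},\qquad R=\sum_n\rho_n,\qquad d=\sum_nk_n .$$
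Then $\tau_n(x)$ is $2$ minus twice the number of literals of term $n$ that $x$ violates. The label is $y_x=1$ if some $\tau_n(x)=2$, and $y_x=-1$ otherwise.

The DNF is *anchored* if each $A_n$ contains a two-element set $J_n$, the *anchors*, that meets no other $A_{n'}$. By flipping coordinates we assume $t_{nj}=1$ on $J_n$. The DNF is *read-once* if the $A_n$ are disjoint and all $k_n\ge2$, in which case we assume $t_n\in\{0,1\}^D$. Note that $\sqrt2\le\rho_n\le k_n$.

**Neural Architecture:** With $\sigma(a)=\max\{a,0\}$, $U=(u_1,\dots,u_r)$ and $\theta=(U,c)$, the network is
$$N(x;\theta)=g(x)+c,\qquad g(x)=\sum_{i=1}^r\sigma(u_i(x)).$$

**Definition 3.1** (Bronstein et al., 2022). *$\theta$ is a DNF-recovery solution if $c=-1$ and there are disjoint nonempty sets $I_1,\dots,I_K\subseteq[r]$ such that $u_i=\tau_n/|I_n|$ for $i\in I_n$ and all remaining neurons vanish.*

**Norm Minimization:** For training inputs $\mathbb S$, consider
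$$\min\|\theta\|^2\quad\text{subject to}\quad y_xN(x;\theta)\ge1\ \text{ for all }x\in\mathbb S.\tag{1}$$
The *frozen-bias* version fixes $c=-1$. An input is *tight* if its constraint holds with equality. A feasible $\theta$ is a *KKT point* if there are multipliers $\lambda_x\ge0$, supported on tight inputs, and *gates* $\gamma_{ix}\in\partial\sigma(u_i(x))$ such that
$$u_i=\sum_x\lambda_xy_x\gamma_{ix}\tilde x\quad(i\in[r]),\qquad c=\sum_x\lambda_xy_x.\tag{2}$$
Here $\partial\sigma(0)=[0,1]$, and the last equation is dropped when the bias is frozen.

If $\mathbb S$ contains a negative input, every feasible point has $c=-1-s$ with $s\ge0$. The constraints then read
$$g\le s\ \text{ on negatives},\qquad g\ge2+s\ \text{ on positives}.\tag{3}$$

**Loss Minimization:** Let $m=|\mathbb S|$, $\ell(q)=\log(1+e^{-q})$ and $L(\theta)=\frac1m\sum_x\ell(y_xN(x;\theta))$. A GF trajectory is a locally absolutely continuous curve with $\dot\theta\in-\partial^\circ L(\theta)$ almost everywhere, where $\partial^\circ$ is the Clarke subdifferential. The network is piecewise linear and 1-homogeneous in $\theta$, so the following result applies.

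**Fact 3.1** (Lyu and Li, 2020, Section 4 and Appendix A). *Suppose $mL(\theta^{(t_0)})<\log2$. Then $L\to0$, $\|\theta^{(t)}\|\to\infty$, and $\Gamma(t)=\ell^{-1}(mL(\theta^{(t)}))/\|\theta^{(t)}\|$ is nondecreasing for $t\ge t_0$. Every limit point of $\theta^{(t)}/\|\theta^{(t)}\|$ is a positive multiple of a KKT point of (1).*

### 3.1 THE CONVEX HULL OF THE NEGATIVE INPUTS

Let $\mathcal P$ be the convex hull of the negative points of $\mathcal X$, and let $\mathcal C=\{u: u\le0\text{ on }\mathcal P\}$. Every $\tau_n$ lies in $\mathcal C$. An input $x$ is *$n$-pure* if it satisfies term $n$ and equals $-1$ on the anchors of all other terms. It then has $\tau_{n'}(x)\le-2$ for all $n'\ne n$.

**Lemma 3.1.** *Let the DNF be anchored and let $x$ be $n$-pure.*

1. *$0\in\mathcal P$.*
2. *If $x'\in\mathcal X$ and $\tau_n(x')\le-2$, then $(x+x')/2\in\mathcal P$.*
3. *There is $z\in\mathcal P$ with $\tau_n(z)=0$ and $\rho_n^2\,\tilde x=2\tau_n+k_n(k_n-1)\,\tilde z$.*

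*Proof.* We claim that $z\in[-1,1]^D$ lies in $\mathcal P$ if there are disjoint sets $Q_l\subseteq A_l$, $l\in[K]$, with $\sum_{j\in Q_l}(1-t_{lj}z_j)/2\ge1$. For each $l$, lay arcs of lengths $(1-t_{lj}z_j)/2$ end to end around a circle of length one. They cover the circle. Pick a uniform point on it, and make false exactly those literals of $Q_l$ whose arcs contain the point. Round each remaining coordinate to $\pm1$ with mean $z_j$. The result is always negative and has mean $z$, which proves the claim.

For item 1 take $Q_l=J_l$. For items 2 and 3 take $Q_l=J_l$ when $l\ne n$. In item 2, let $Q_n$ consist of two literals violated by $x'$. In item 3, let $Q_n=A_n$ and
$$z_j=(1-2/k_n)x_j\quad(j\in A_n),\qquad z_j=\frac{\rho_n^2}{k_n(k_n-1)}\,x_j\quad(j\notin A_n).$$
This point is in the cube because $\rho_n^2\le k_n(k_n-1)$. Both identities follow by substitution. □

## 4 KKT POINTS RECOVER THE DNF

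**Theorem 4.1.** *Let the DNF be anchored and let $\mathbb S=\mathcal X$.*

1. *With frozen bias, the KKT points of (1) are exactly the DNF-recovery solutions.*
2. *With trained bias, every KKT point with $\|\theta\|^2\le1+4^{-D-1}$ is a DNF-recovery solution.*

Item 1 contains the theorem of Bronstein et al. Indeed, a frozen-bias minimizer also solves the quadratic program obtained by fixing its gates on positive inputs and imposing $u_i(z)\le0$ on negative ones. The multipliers of that program give (2).

The proof is in Appendix A. It shows that each nonzero neuron is positive at a tight pure input. Lemma 3.1 then confines the neuron's activity to one term and forces it to be a multiple of that term's vector $\tau_n$.

Item 2 needs some bound on the norm. For $x_1\wedge x_2\wedge x_3\wedge x_4$ with $D=4$, take $u_1=(1,1,1,1,-\frac32)$, $c=-\frac32$ and all other neurons zero. This is a KKT point, with multiplier $\frac72$ at the positive input and $\frac54$ at each of its neighbors, but it is not a DNF-recovery solution.

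## 5 GRADIENT FLOW RECOVERS THE DNF

We now train all parameters from a random start. We do not assume that the loss ever becomes small, and we allow any choice of subgradients.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let the DNF be anchored, $\mathbb S=\mathcal X$, $\alpha\in(0,1]$ and $\delta\in(0,1)$. Initialize $c=0$ and, independently, $w_{ij}\sim\mathcal N(0,\alpha^2/D)$ and $b_i\sim\mathcal N(0,\alpha^2)$. Suppose*
$$r\ge(2^D/\alpha)^C\log(2/\delta).$$
*Then with probability at least $1-\delta$, along every GF trajectory the loss tends to zero and $\theta^{(t)}/|c^{(t)}|$ converges to a DNF-recovery solution.*

The proof is in Appendix B. At initialization, each positive input is memorized by a small fraction of the neurons. Negative inputs cannot push these neurons away from their starting points, and positive inputs exert almost no force for an exponentially long time. Meanwhile $-c$ grows to order $r$, while $\|U\|$ stays of order $\sqrt r$. The normalized margin therefore comes close to $1$, which puts the limit within the range of Theorem 4.1. Thus the memorizing neurons help GF fit the data, although none survives in the limit direction.

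## 6 NORM MINIMIZATION WITH A TRAINED BIAS

For $r\ge K$, let $\Omega$ be the minimum of $\sum_n\rho_n^2/r_n$ over positive integers with $\sum_nr_n\le r$. The smallest squared norm of a DNF-recovery solution is $1+\Omega$. Taking $r_n=\lfloor r\rho_n/R\rfloor\ge(r-R)\rho_n/R$ gives
$$\Omega\le R^2/(r-R)\qquad\text{for }r>R.\tag{4}$$

**Theorem 6.1.** *Let the DNF be anchored, $\mathbb S=\mathcal X$ and $r\ge Kd^2$. Then every global minimizer of (1) with trained bias is a DNF-recovery solution.*

The proof is in Appendix C. Two examples show the role of the hypotheses.

- **Some lower bound on the width is needed.** Let $K=1$ and $k_1>r+2$. In a recovery solution with $r'$ nonzero neurons, raise each of their biases by $s/r'$ and lower $c$ by $s$. The network stays feasible, and its squared norm has derivative $2-2(k_1-2)/r'<0$ at $s=0$.
- **One private variable per term is not enough.** For $(x_1\wedge x_2)\vee(x_1\wedge x_3)$, the network with $c=-1$ and $r$ copies of $(2,1,1,0)/r$ is feasible, with squared norm $1+6/r$. Every recovery solution has squared norm at least $1+8/r$.

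Finally, we replace the truth table by a sample. For a read-once DNF let
$$k=\max_nk_n,\qquad p=\prod_n(1-2^{-k_n}),\qquad B=2^k/p.$$

**Theorem 6.2.** *There is an absolute constant $C$ with the following property. Let the DNF be read-once, let $\mathbb S$ consist of $m$ independent uniform inputs, and let the bias be trained or frozen.*

1. *If $m\ge B^C(D+\log(1/\delta))$, then with probability at least $1-\delta$, for all $r\ge B^C$, every global minimizer of (1) is a DNF-recovery solution.*
2. *At any width, if some global minimizer is a DNF-recovery solution with probability at least $1/2$, then $m\ge\max\{D-d,\ 3B/8\}$.*

Recovery is exact: in particular, all weights on irrelevant variables equal zero. Since $d\le B^2$, the two bounds agree up to a factor $\mathrm{poly}(B)$ for constant $\delta$. When $k=O(\log D)$ and $p\ge1/\mathrm{poly}(D)$, polynomially many examples replace the $2^D$ used by Bronstein et al.

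The proof is in Appendix D. It rests on a one-neuron inequality whose slack grows linearly with the distance from the rays $\mathbb R_+\tau_n$. The sampling error vanishes on these rays and has a small Lipschitz constant. The slack therefore absorbs it completely.

## 7 CONCLUSIONS

For convex networks trained on the truth table of an anchored DNF, recovery is a property of GF itself. For read-once DNFs, it is also a property of minimum-norm fits to small samples.

The results have limitations. (1) The GF theorem uses the whole cube and a width exponential in $D$, and it gives no convergence rate. (2) It uses random hidden biases, whereas the experiments of Bronstein et al. start them at zero. (3) The sample bound concerns global minimizers, and its exponent is not optimized. Whether GF recovers the DNF with width and sample size both polynomial in $D$ remains open.

## REFERENCES

D. Barzilai. A distribution-free separation between learned and fixed features. arXiv:2610.25335, 2026.

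I. Bronstein, A. Brutzkus, and A. Globerson. On the inductive bias of neural networks for learning read-once DNFs. *UAI*, PMLR 180:255–265, 2022.

A. Brutzkus and A. Globerson. Why do larger models generalize better? A theoretical perspective via the XOR problem. *ICML*, 2019.

L. Chizat and F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. *COLT*, 2020.

L. Del Grande, C. Brune, and M. Carioni. A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785, 2026.

S. Frei, G. Vardi, P. Bartlett, N. Srebro, and W. Hu. Implicit bias in leaky ReLU networks trained on high-dimensional data. *ICLR*, 2023.

Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.

K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

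K. Lyu, Z. Li, R. Wang, and S. Arora. Gradient descent on two-layer nets: Margin maximization and simplicity bias. *NeurIPS*, 2021.

Y. Mansour and M. Schain. Learning with maximum-entropy distributions. *Machine Learning*, 2001.

D. Morwani, B. Edelman, C.-A. Oncescu, R. Zhao, and S. Kakade. Feature emergence via margin maximization: Case studies in algebraic tasks. *ICLR*, 2024.

A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory A*, 1988.

M. Phuong and C. Lampert. The inductive bias of ReLU networks on orthogonally separable data. *ICLR*, 2021.

I. Safran, G. Vardi, and J. Lee. On the effective number of linear regions in shallow univariate ReLU networks: Convergence guarantees and implicit bias. *NeurIPS*, 2022.

G. Vardi, O. Shamir, and N. Srebro. On margin maximization in linear and ReLU networks. *NeurIPS*, 2022.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

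Y. Wang, Y. Hua, E. Candès, and M. Pilanci. Overparameterized ReLU neural networks learn the simplest models: Neural isometry and exact recovery. arXiv:2209.15265, 2022.

## A PROOF OF THEOREM 4.1

We write $\sum_+$ and $\sum_-$ for sums over positive and negative inputs. In Parts 1–4, $\theta$ is a frozen-bias KKT point. By (3), every $u_i$ lies in $\mathcal C$.

**Part 1: A comparison principle.** *If $v\in\mathcal C$ and $v(x)\ge u_i(x)$ at every tight positive $x$ with $u_i(x)\ge0$, then $\langle u_i,u_i-v\rangle\le0$.*

Indeed, (2) gives
$$\langle u_i,u_i-v\rangle=\sum\nolimits_+\lambda_x\gamma_{ix}\big(u_i(x)-v(x)\big)-\sum\nolimits_-\lambda_x\gamma_{ix}\big(u_i(x)-v(x)\big).$$
The first sum is nonpositive by hypothesis. The second is nonnegative, because $\gamma_{ix}u_i(x)\ge0\ge\gamma_{ix}v(x)$ on negative inputs.

**Part 2: Weights on anchors are nonnegative.** Suppose a neuron $u=(w,b)$ has $w_j<0$ at an anchor $j$. Let $v(x)=u(x)-w_j(x_j+1)$, which is the value of $u$ after setting $x_j=-1$. This operation keeps negative inputs negative, so $v\in\mathcal C$. Also $v\ge u$ on $\mathcal X$. Part 1 gives $w_j(w_j+b)\le0$. But $b=u(0)\le0$ by Lemma 3.1(1), a contradiction.

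We will use the following consequence. Let $x$ be a tight input satisfying term $n$, and obtain the $n$-pure input $x^\circ$ by setting the anchors of all other terms to $-1$. No neuron increases, yet $g(x^\circ)\ge2=g(x)$. Hence
$$x^\circ\text{ is tight, and }\ \sigma(u_i(x^\circ))=\sigma(u_i(x))\ \text{ for all }i.\tag{5}$$

**Part 3: Alignment.** Let $u$ be a nonzero neuron. By Part 1 with $v=0$, it is positive at some tight positive input. Choose such an input $x$ with $u(x)$ maximal, and write $u(x)=2a$. By (5) we may assume that $x$ is $n$-pure for some $n$. Lemma 3.1(2) gives
$$\tau_n(x')\le-2\ \Longrightarrow\ u(x')\le-u(x)<0.\tag{6}$$

We check that $v=a\tau_n$ satisfies the hypothesis of Part 1. Let $x'$ be a tight positive input.

- If $u(x')=0$, then $v(x')\ge0$ by (6).
- If $u(x')>0$ and $x'$ satisfies term $n'$, then by (5), $u$ is positive at an $n'$-pure input. So $n'=n$ by (6), and $v(x')=2a\ge u(x')$.

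Thus $\|u\|^2\le\langle u,v\rangle$. On the other hand, pairing the identity of Lemma 3.1(3) with $u$ gives $2a\rho_n^2\le2\langle u,\tau_n\rangle$, that is, $\|v\|^2\le\langle u,v\rangle$. Adding the two inequalities yields $\|u-v\|^2\le0$. Hence $u=a\tau_n$.

**Part 4: Coefficients.** Let $I_n$ be the set of neurons of the form $a_i\tau_n$ with $a_i>0$. At every $n$-pure input, $g=2\sum_{i\in I_n}a_i$, so $I_n\neq\emptyset$. Part 3 supplies a tight $n$-pure input, so $\sum_{i\in I_n}a_i=1$. Pairing (2) with $u_i$ gives
$$a_i^2\rho_n^2=2a_i\sum_{x:\,\tau_n(x)=2}\lambda_x .$$
Hence $a_i$ is constant on $I_n$, and $\theta$ is a DNF-recovery solution.

**Part 5: The converse.** Given a recovery solution, choose an $n$-pure input $x^n$ for each $n$. Write the corresponding point of Lemma 3.1(3) as the mean of a distribution $\pi_n$ on negative inputs. Since $\tau_n$ is nonpositive on these inputs and has mean zero, it vanishes on the support of $\pi_n$.

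Put multiplier $\rho_n^2/(2|I_n|)$ on $x^n$, multiplier $d^2$ on every negative input, and zero elsewhere. For $i\in I_n$ and negative $z$, take
$$\gamma_{iz}=\frac{k_n(k_n-1)\,\pi_n(z)}{2|I_n|\,d^2}.$$
Give zero neurons zero gates. These choices are admissible, and (2) is the identity of Lemma 3.1(3) divided by $2|I_n|$. This proves item 1.

**Part 6: Trained bias.** Let $\Lambda_\pm=\sum_\pm\lambda_x$. By (2), $\Lambda_--\Lambda_+=-c\ge1$. Pairing (2) with $\theta$ gives $\Lambda_++\Lambda_-=\|\theta\|^2$. The norm bound therefore implies $2\Lambda_+\le4^{-D-1}$ and $\|U\|\le2^{-D-1}$.

Suppose $s>0$. A negative $z$ with $\lambda_z>0$ has $g(z)=s>0$, so $\gamma_{iz}=1$ for some $i$. The bias coordinate of (2) gives
$$\lambda_z\le\sum\nolimits_-\lambda_x\gamma_{ix}=\sum\nolimits_+\lambda_x\gamma_{ix}-b_i\le\Lambda_++\|U\|<2^{-D}.$$
Summing over $z$ gives $\Lambda_-<1$, a contradiction. So $c=-1$, the point is a frozen-bias KKT point, and item 1 applies. □

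## B PROOF OF THEOREM 5.1

Here $m=2^D$ and $D\ge2$. Set
$$a=\frac{\alpha}{\sqrt D},\qquad \xi=2^{-7D-1},\qquad M=\frac{\xi ra}{4},\qquad P_0=\frac a{2(D+1)},\qquad \zeta=\frac{4^{-D}}{32}.$$
For $C$ large enough, $r\ge2^{18D+20}D/\alpha^2$. This implies
$$4\sqrt r\le\zeta M,\qquad M\le r,\qquad e^{\zeta M}\ge 10r^2>\max\{1/P_0,\ 8m(M+2)\}.\tag{7}$$

**Part 1: Initialization.** Call a neuron a *seed* for a positive input $x$ if initially $x_jw_j\in[a,2a]$ for all $j$ and $b+\|w\|_1\in[a,2a]$. A seed starts with $u(x)\ge a$ and $u\le0$ at all other inputs. In particular, it starts in $\mathcal C$.

The condition on $w$ has probability at least $8^{-D}$. Given such a $w$, the condition on $b$ puts $b/\alpha$ in a subinterval of $[-2\sqrt D,2\sqrt D]$ of length $D^{-1/2}$. So a neuron is a seed for $x$ with probability at least $8^{-D}e^{-2D}/\sqrt{2\pi D}\ge2\xi$.

We apply Chernoff bounds for binomial and chi-squared variables. Outside an event of probability at most $2^De^{-\xi r/4}+2e^{-r/8}\le\delta$, every positive input has at least $\xi r$ seeds and $\|U^{(0)}\|^2\le4r$. The rest of the proof is deterministic.

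**Part 2: Seeds persist.** Let $q_x=y_xN(x;\theta)$ and $\psi_x=|\ell'(q_x)|/m$. By the Clarke sum and chain rules, for almost every $t$ there are gates with
$$\dot u_i=\sum_xy_x\psi_x\gamma_{ix}\tilde x,\qquad\dot c=\sum_xy_x\psi_x.$$
Define $P(t)=\int_0^t\sum_+\psi_x$. For $v\in\mathcal C$, negative inputs contribute nonpositively to $\langle\dot u_i,u_i-v\rangle$, as in Part 1 of Appendix A. Hence
$$\|u_i^{(t)}-v\|\le\|u_i^{(0)}-v\|+\sqrt{D+1}\,P(t).$$
Apply this with $v=u_i^{(0)}$ to seeds, and with $v=0$ to all neurons. As long as $P(t)\le P_0$, each seed for $x$ has $u_i(x)\ge a/2$, and
$$\|U\|\le3\sqrt r,\qquad 2M\le g(x)\le3r\sqrt{D+1}\quad\text{for all positive }x.\tag{8}$$

**Part 3: The output bias.** Let $h(t)=\log(1+t)$ and define $T$ by $h(T)=(1-\zeta)M$. Let $t_1$ be the largest time in $[0,T]$ with $P(t_1)\le P_0$. Put
$$\phi=-c-h,\qquad Z=\tfrac12\|U\|^2+\tfrac12\sigma(\phi)^2.$$
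When $\phi\le0$, we have $\dot Z=\sum_xy_x\psi_xg(x)\le\sum_+\psi_xg(x)$. When $\phi>0$,
$$\dot Z=\sum\nolimits_+\psi_x\big(g(x)-\phi\big)+\sum\nolimits_-\psi_x(q_x-h)-\phi\dot h .$$
Convexity of $\ell$ gives $|\ell'(q)|(q-h)\le\ell(h)-\ell(q)\le e^{-h}=\dot h$. So in both cases $\dot Z\le\sum_+\psi_xg(x)+\dot h$. By (8), on $[0,t_1]$,
$$Z\le2r+3r\sqrt{D+1}\,P_0+h\le5r,\qquad\text{and hence}\qquad -c\le h+4\sqrt r\le M .$$

Positive inputs therefore have $q_x\ge M$ on $[0,t_1]$, so $P(t_1)\le Te^{-M}\le e^{-\zeta M}<P_0$. This forces $t_1=T$. Since also $c\le P\le1$, we obtain $\|\theta^{(t)}\|\le3\sqrt r+M\le(1+\zeta)M$ on $[0,T]$.

**Part 4: A time of large margin.** We have $\int_0^T\sum_x\psi_x=2P(T)-c^{(T)}\le M+2$, and $T\ge\frac12e^{(1-\zeta)M}$. By (7), at some $t_0\le T$,
$$\sum_x|\ell'(q_x)|\le\frac{m(M+2)}T\le\tfrac14e^{-(1-2\zeta)M}.$$
In particular, all $q_x$ are positive. For $q\ge0$ we have $e^{-q}/2\le|\ell'(q)|\le\ell(q)\le e^{-q}$. Thus
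$$mL(\theta^{(t_0)})\le\tfrac12e^{-(1-2\zeta)M}\le\ell\big((1-2\zeta)M\big)<\log2,\qquad \Gamma(t_0)\ge\frac{1-2\zeta}{1+\zeta}\ge1-3\zeta.$$

**Part 5: The limit.** By Fact 3.1, $L\to0$, and $\min_xq_x/\|\theta\|\ge\Gamma(t)\ge1-3\zeta$ for all $t\ge t_0$. Every limit direction is that of a KKT point $\theta^*$. This point has a tight constraint, since otherwise (2) would give $\theta^*=0$. Therefore
$$\|\theta^*\|^2\le(1-3\zeta)^{-2}\le1+8\zeta=1+4^{-D-1}.$$
By Theorem 4.1, $\theta^*$ is a DNF-recovery solution. There are finitely many such solutions, and the limit set of a continuous curve on the sphere is connected. So the direction converges. Since $c^*=-1$, we get $\theta^{(t)}/|c^{(t)}|\to\theta^*$. □

## C PROOF OF THEOREM 6.1

Since $r\ge Kd^2\ge R+KR^2/2$, inequality (4) gives $K\Omega\le2$. A minimizer satisfies
$$2s+s^2+\|U\|^2\le\Omega,\tag{9}$$
so $Ks\le1$. By (3) and convexity, $g\le s$ on $\mathcal P$.

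Fix an $n$-pure input $x^n$ for each $n$, and let $z^n$ be the corresponding point of Lemma 3.1(3). Partition the neurons into classes $I_n$, placing $i$ in a class that maximizes $u_i(x^n)$. Write $r_n=|I_n|$ and $T_n=\sum_{i\in I_n}\|u_i\|$.

For $i\in I_{n'}$ with $n'\ne n$, we have $u_i(x^n)\le u_i\big((x^n+x^{n'})/2\big)$. By Lemma 3.1(2), the class $I_{n'}$ thus contributes at most $s$ to $g(x^n)$. For $i\in I_n$, Lemma 3.1(3) and $k_n(k_n-1)\le2\rho_n^2$ give
$$\sigma(u_i(x^n))\le\frac2{\rho_n^2}\,\sigma(\langle u_i,\tau_n\rangle)+2\sigma(u_i(z^n)).$$
Summing these bounds and using $g(x^n)\ge2+s$, we find
$$1-\frac{Ks}2\le\frac1{\rho_n^2}\sum_{i\in I_n}\sigma(\langle u_i,\tau_n\rangle)\le\frac{T_n}{\rho_n}.\tag{10}$$
So every class is nonempty. By Cauchy–Schwarz,
$$\|U\|^2\ge\sum_nT_n^2/r_n\ge(1-Ks/2)^2\,\Omega\ge\Omega-2s .$$
Comparing with (9) gives $s=0$ and equality throughout. Thus $T_n=\rho_n$, and the neurons of each class have equal norms. Equality in (10) makes them positive multiples of $\tau_n$. Hence $u_i=\tau_n/r_n$ on $I_n$. □

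## D PROOF OF THEOREM 6.2

We have $B\ge4$ and $K2^{-k}\le\log(1/p)\le1/p$. So $K,k\le B$ and $R\le d\le B^2$. We write $X\lesssim Y$, or $X\le O_*(Y)$, if $X\le B^{C'}Y$ for an absolute constant $C'$. Let $\Delta(u)$ be the Euclidean distance from $u$ to $\bigcup_n\mathbb R_+\tau_n$.

### D.1 THE TEST DISTRIBUTIONS

A pattern on the block $A_n$ is *falsifying* if it is not all ones. If $k_n\ge6$, let $\beta_n$ be uniform on falsifying patterns. If $k_n\le5$, let $\beta_n$ return the all-minus pattern with probability $8/9$, and a uniform falsifying pattern otherwise. Under $\beta_n$:

- **(a)** $\Pr[\tau_n=0]\le1/9$.
- **(b)** $\Pr[-\tau_n\ge\rho_n/\sqrt2]\ge1/2$. Indeed, with probability at least $1/2$ there are at least $\max\{2,k_n/2\}$ minus signs, and then $-\tau_n\ge\max\{2,k_n-2\}\ge\rho_n/\sqrt2$.
- **(c)** Each falsifying pattern has probability between $2^{-k_n}/9$ and $2^{-k_n}(1-2^{-k_n})^{-128}$. For $k_n\le5$, the upper bound exceeds one.

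For $n\in[K]$, let $\mu_n$ be the product distribution that is all ones on $A_n$, follows $\beta_{n'}$ on each other block, and is uniform on the irrelevant variables. Let $\mu_0$ be uniform on negative inputs. All these distributions have density at most $G=B^{128}$ with respect to the uniform distribution on $\mathcal X$. Define
$$F_n(u)=\mathbb E_{x\sim\mu_n}\,\sigma(u(x)),\qquad 0\le n\le K.$$

### D.2 A ONE-NEURON INEQUALITY

**Lemma D.1.** *There is $H\lesssim1$ such that for every $u$,*
$$\frac12\sum_{n=1}^K\rho_nF_n(u)+\frac{2\Delta(u)}H\le\|u\|+HF_0(u).$$

*Proof.* Fix $u=(w,b)$ and write $\eta=F_0(u)$. Call a random negative input $Z$ *spread* if its density is $\lesssim1$. In that case $\mathbb E\,\sigma(u(Z))\lesssim\eta$. Overwriting a block by a fixed pattern multiplies a density bound by at most $2^k$. Hence all the random negative inputs derived from $\mu_n$ below are spread.

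Following Bronstein et al., let $V_n=\max\{0,\min_{j\in A_n}w_j\}$, and let $z^n$ maximize $w_{A_n}\cdot z$ over falsifying patterns. Relabel the terms so that $V_1\ge\dots\ge V_K$. Let $x^{[n]}$ denote $x$ with block $n$ overwritten by $z^n$. Then
$$u(x)\le u(x^{[n]})+V_n\tau_n(x).\tag{11}$$
Indeed, if $V_n=0$, then $z^n$ is a maximizer over all patterns. If $V_n>0$, then $z^n$ loses exactly $2V_n$ relative to the all-ones pattern, while each minus sign of $x$ in the block loses at least $2V_n$.

**Step 1: The norm.** Suppose $V_n>0$, and put
$$e_n=\sum_{j\in A_n}(w_j-V_n)\ge0,\qquad h_n=b+w_{A_n}\cdot z^n=b+(k_n-2)V_n+e_n.$$
Let $Z$ equal $z^n$ on $A_n$, be uniform on nonconstant patterns on each other block, and be uniform elsewhere. It is spread, since $1-2^{1-k_l}\ge(1-2^{-k_l})^3$ for every $l$. Also $\mathbb E\,u(Z)=h_n$, so $h_n\le O_*(\eta)$. Now
$$\langle u,\tau_n\rangle=\rho_n^2V_n+(k_n-1)e_n-(k_n-2)h_n,$$
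and $(k_n-1)/\rho_n\ge1/2$. Set $e_n=0$ when $V_n=0$. It follows that there is a number $Q$ with
$$\|u\|\le Q\le\|u\|+O_*(\eta),\qquad \rho_nV_n+e_n/2\le Q\quad\text{for all }n.\tag{12}$$

**Step 2: The leading term.** For $x\sim\mu_1$, let $Y=u(x^{[1]})$ and $Y_-=\sigma(-Y)$. Define the slack
$$\Xi=2Q-\rho_1\,\mathbb E\,\sigma(2V_1-Y_-).$$
By (11), $\sigma(u(x))\le\sigma(Y)+\sigma(2V_1-Y_-)$. Therefore
$$\rho_1F_1(u)\le2\|u\|-\Xi+O_*(\eta).\tag{13}$$
By (12) and $\rho_1\ge\sqrt2$,
$$\Xi\ge e_1,\qquad\Xi\ge\mathbb E\min\{2Q,\sqrt2\,Y_-\}.\tag{14}$$
If $Z=Z(x)$ is a spread negative input, then $\sigma(u(Z)-Y)\le Y_-+\sigma(u(Z))$. Hence
$$\mathbb E\min\{2Q,\ \sqrt2\,\sigma(u(Z)-Y)\}\le\Xi+O_*(\eta).\tag{15}$$

**Step 3: The other terms.** Fix $n\ge2$ and take $Z=x^{[1][n]}$ in (15). By (11), $u(Z)-Y\ge-V_n\tau_n(x)$. Property (b) and (12) give
$$\rho_nV_n\le2\Xi+O_*(\eta).$$

Now let $x\sim\mu_n$. We always have $u(x)\le u(x^{[n]})+2V_n$. If $\tau_l(x)\le-2$ for some $l<n$, then two applications of (11) give $u(x)\le u(x^{[n][l]})$, because $V_l\ge V_n$. By (a), the probability that no such $l$ exists is at most $9^{1-n}$. So $F_n(u)\le2V_n9^{1-n}+O_*(\eta)$, and summing gives $\sum_{n\ge2}\rho_nF_n(u)\le\Xi/2+O_*(\eta)$. Together with (13),
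$$\sum_{n\ge1}\rho_nF_n(u)\le2\|u\|-\Xi/2+O_*(\eta).\tag{16}$$

**Step 4: The slack controls the distance.** We show that $\Delta(u)\lesssim\Xi+\eta$. If $V_1=0$, then $\Xi=2Q\ge\|u\|\ge\Delta(u)$. Otherwise we bound the coordinates of $u-V_1\tau_1$ in four groups.

- *The block $A_1$.* Its $\ell_1$ norm is $e_1\le\Xi$.
- *A coordinate $j\in A_n$ with $n\ge2$.* Consider the all-minus pattern and its neighbor in direction $j$. Both are falsifying, and their contributions to $u$ differ by $2|w_j|$. Let $Z$ be $x^{[1]}$ with block $n$ overwritten by the pattern with the larger contribution. The other pattern occurs with probability at least $2^{-k}/9$. Since $|w_j|\le Q$, inequality (15) gives $|w_j|\lesssim\Xi+\eta$.
- *The set $E$ of irrelevant coordinates.* Let $Z$ be $x^{[1]}$ with these coordinates negated, so that $u(Z)-Y=-2w_E\cdot x_E$. We have $\mathbb E(w_E\cdot x_E)^4\le3\|w_E\|^4$. By the Paley–Zygmund inequality and symmetry, $u(Z)-Y\ge\|w_E\|$ with probability at least $3/32$. So (15) gives $\|w_E\|\lesssim\Xi+\eta$.
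- *The bias.* This coordinate equals $h_1-e_1$, and $h_1\le O_*(\eta)$ by Step 1. For the other direction, note that $-h_1\le-b\le Q$, so $-h_1\le\min\{2Q,Y_-\}+|Y-h_1|$. Since $Y-h_1=\sum_{j\notin A_1}w_jx_j$, the previous two items give $\mathbb E|Y-h_1|\lesssim\Xi+\eta$. With (14), we get $-h_1\lesssim\Xi+\eta$.

Substituting $\Delta(u)\lesssim\Xi+\eta$ into (16) proves the lemma. □

The lemma remains true if $H$ is increased, so we assume $H\ge\max\{R,2\sqrt G\}$.

### D.3 PASSING TO THE SAMPLE

**Lemma D.2.** *Under the hypothesis of Theorem 6.2(1), the following holds with probability at least $1-\delta$. There are probability measures $\hat\mu_n$ on $\mathbb S\cap\operatorname{supp}\mu_n$, for $0\le n\le K$, such that the functions $\hat F_n(u)=\mathbb E_{\hat\mu_n}\sigma(u(x))$ are $H$-Lipschitz and*
$$\frac12\sum_{n=1}^K\rho_n\hat F_n(u)+\frac{\Delta(u)}H\le\|u\|+H\hat F_0(u)\qquad\text{for all }u.\tag{17}$$

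*Proof.* Let $\epsilon=1/(2H^2)$ and $\epsilon_0=\epsilon^2/(64G)$. For each $n$, keep each training input $x$ independently with probability $2^D\mu_n(x)/G$. Given their number, the kept inputs are independent draws from $\mu_n$. Let $\hat\mu_n$ be their empirical measure. For $C$ large enough, the following hold together with probability at least $1-\delta$:

- For each $n$, at least $m/(2G)$ inputs are kept. This is a Chernoff bound.
- For all $v$, $\frac1m\sum_{x\in\mathbb S}v(x)^2\le2\|v\|^2$. This needs $O(D+\log(1/\delta))$ samples [Vershynin, 2018, Theorem 4.6.1, applied to the vectors $\tilde x$ times independent signs].
- For each $n$, the measures $\hat\mu_n$ and $\mu_n$ differ by at most $\epsilon_0$ on every intersection of two halfspaces. This class has VC dimension $O(D)$, so $O((D+\log(K/\delta))/\epsilon_0^2)$ kept inputs suffice [Vershynin, 2018, Theorem 8.3.23, with the bounded differences inequality].

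For a unit vector $v$, the second moment of $v(x)$ is then at most $4G$ under both $\mu_n$ and $\hat\mu_n$. In particular, $\hat F_n$ is $2\sqrt G$-Lipschitz.

Let $\mathcal H$ be a halfspace. Clipping $v(x)$ to $[-\kappa,\kappa]$ changes the expectation of $\mathbf 1_{\mathcal H}v(x)$ by at most $4G/\kappa$ under either measure. Integrating over level sets shows that the two clipped expectations differ by at most $2\kappa\epsilon_0$. With $\kappa=2\sqrt{G/\epsilon_0}$, we obtain
$$\big|(\mathbb E_{\hat\mu_n}-\mathbb E_{\mu_n})\,\mathbf 1_{\mathcal H}\,v(x)\big|\le8\sqrt{G\epsilon_0}=\epsilon.$$
For $u_t=(1-t)u'+tu$ we have
$$\sigma(u(x))-\sigma(u'(x))=\int_0^1\mathbf 1[u_t(x)>0]\,(u-u')(x)\,dt.$$
Hence $\hat F_n-F_n$ is $\epsilon$-Lipschitz. It vanishes on each ray $\mathbb R_+\tau_l$, because $\sigma(\tau_l(x))$ is constant on the support of $\mu_n$. Therefore $|\hat F_n(u)-F_n(u)|\le\epsilon\Delta(u)$. Since $(R/2+H)\epsilon\le1/H$, Lemma D.1 gives (17). □

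### D.4 FINISHING THE UPPER BOUND

Assume the event of Lemma D.2, which does not depend on $r$, and let $\theta$ be a minimizer. The sample contains a negative input, so (3) and (9) hold, with $s=0$ if the bias is frozen.

Put $\omega=R/r$. By increasing $C$, we can make $\omega$ smaller than any prescribed power of $1/B$. In particular, we assume $\omega H\le1/2$.

Assign each neuron to a nearest ray. Let $r_n$ be the number of neurons assigned to $\mathbb R_+\tau_n$ and $T_n$ the sum of their norms. Put $X_n=T_n-\rho_n$ and $\Delta=\sum_i\Delta(u_i)$. By (3), $\sum_i\hat F_n(u_i)\ge2$ for $n\ge1$, and $\sum_i\hat F_0(u_i)\le s$. Summing (17) over the neurons gives
$$\sum_nX_n\ge\Delta/H-Hs.\tag{18}$$
The projection of a neuron onto its ray has no larger norm. Moreover, for $a\ge0$, $\hat F_n(a\tau_l)$ equals $2a$ if $l=n$ and zero otherwise. The Lipschitz bound thus gives $2\le2T_n/\rho_n+H\Delta$, so
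$$X_n\ge-\rho_nH\Delta.\tag{19}$$

**The classes have nearly the right sizes.** By (4) and (9), $2s+\|U\|^2\le\omega R+2\omega^2R$. We also have the identity
$$\|U\|^2=\sum_i(\|u_i\|-\omega)^2+\omega R+2\omega\sum_nX_n.$$
With (18), these yield
$$\sum_i(\|u_i\|-\omega)^2+2\omega\Delta/H\le2\omega^2R.$$
Hence $\Delta\le\omega RH$, and $|T_n-\omega r_n|\le R\sqrt{2\omega}$ by Cauchy–Schwarz. By (19), $\rho_n-\omega r_n\lesssim\sqrt\omega$ for every $n$. These differences sum to zero, so $|\rho_n-\omega r_n|\lesssim\sqrt\omega$. For $C$ large enough, every $r_n$ is therefore positive, and
$$(1-\zeta)\omega\le\rho_n/r_n\le(1+\zeta)\omega,\qquad\text{where }\zeta=1/(8RH^2).$$

**The errors vanish.** Write $\rho_n/r_n$ as $(1-\zeta)\omega$ plus a number in $[0,2\zeta\omega]$. Apply (18) to the first part and (19) to the second:
$$\sum_n\frac{\rho_n}{r_n}X_n\ge(1-\zeta)\,\omega\Big(\frac\Delta H-Hs\Big)-2\zeta\omega RH\Delta\ge\frac{\omega\Delta}{4H}-\frac s2 .$$
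Consequently,
$$\Omega\ge2s+\|U\|^2\ge2s+\sum_n\frac{(\rho_n+X_n)^2}{r_n}\ge\Omega+\sum_n\frac{X_n^2}{r_n}+\frac{\omega\Delta}{2H}+s .$$
So $s=\Delta=0$ and every $X_n=0$. Equality in the middle inequality, which is Cauchy–Schwarz, makes the norms within each class equal. Each neuron of class $n$ is thus $\tau_n/r_n$, which proves item 1.

### D.5 THE LOWER BOUND

Suppose the restrictions of the training inputs to the $D-d$ irrelevant coordinates are linearly independent. Let $u$ be a nonzero neuron of a recovery solution. Some $v$ supported on those coordinates agrees with $u$ on $\mathbb S$, and $v\perp u$. For small $\epsilon>0$, replacing $u$ by $(1-\epsilon)u+\epsilon v$ preserves the training outputs and lowers the norm. So a recovery solution can be optimal only if the restrictions are dependent.

A subspace of dimension $j$ contains at most $2^j$ sign vectors [Odlyzko, 1988]. Dependence thus has probability at most $\sum_{j<m}2^{j-(D-d)}<2^{m-(D-d)}$. This probability can reach $1/2$ only if $m\ge D-d$.

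Finally, fix a term of size $k$. Unless some training input satisfies this term and no other, its neurons can be set to zero without violating any constraint. A uniform input has this property with probability $2^{-k}p/(1-2^{-k})\le4/(3B)$. A union bound gives $m\ge3B/8$. □
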